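# Lossless Auto-Encoders of Bounded Norm Regularize Like Spectral Normalization at Squared Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Auto-encoder pretraining is often described as a regularizer. This article determines which functions the reconstruction constraint permits at each depth, up to constant factors in depth at any fixed additional error. We consider tied-weight ReLU layers with zero reconstruction error and spectral norm at most $\sqrt2$, followed by a readout of norm at most one. Widths and offsets are unrestricted. We give one convex functional of the target map that characterizes the depth needed to approximate it. The square of the same functional characterizes the depth of spectrally normalized ReLU networks. Hence, on the unit ball and at fixed accuracy, $k$ auto-encoder layers and order $k^2$ normalized layers can simulate each other, and neither exponent can be improved for all accuracies. We also prove that, on sufficiently large uniform samples from the Boolean cube, these networks are close to low-degree polynomials at every width. It follows that approximating all 1-Lipschitz functions on the $d$-dimensional ball to a small fixed accuracy takes depth $e^{\Theta(d)}$ in both architectures, however wide the layers are.**

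***Index Terms*—Auto-encoder, depth separation, Lipschitz networks, regularization, spectral normalization, unsupervised pretraining.**

## I. Introduction

Depth lets neural networks represent complicated functions, and regularization limits that ability. Erhan *et al.* [2] observed experimentally that unsupervised pretraining is one such regularizer. Yao *et al.* [1] explained this through the reconstruction property of tied-weight auto-encoders. They rewrote weight decay on the predictor as a Tikhonov penalty $\hat Y^\top(\Phi^\top\Phi)^+\hat Y$, where $\Phi$ holds the learned features and $\hat Y$ the predictions.

That formula describes the penalty once the encoder is known. It does not say which predictions can be made cheap by an encoder that reconstructs its input, or how this depends on depth. The same question arises for explicit regularizers such as spectral normalization [3], [4].

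Function-space descriptions of weight decay are known for one hidden layer [5], and variation spaces give a recursive description of deep networks under other norm constraints [6]. Classical depth separations [7], [8] restrict the width. Parkinson *et al.* [9] separate depths two and three at unlimited width under weight decay. Golowich *et al.* [10] reduce depth using Schatten norms, but their argument needs more than spectral norms. For spectral norms, Anil *et al.* [11] showed that a normalized ReLU network with unit gradient norm almost everywhere is linear. They proposed sorting activations instead, and left Euclidean universality open. We know of no earlier characterization of the depth these architectures need.

This article gives one, with three main results.

1. One convex functional $\kappa$ characterizes depth at unrestricted width. Up to approximation, bounded lossless auto-encoders need order $\kappa$ layers, and normalized ReLU networks need order $\kappa^2$.
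2. A normalized ReLU network of depth $L$ can be approximated within $\varepsilon$ on the unit ball by $O(\sqrt L/\varepsilon^2)$ lossless layers. If it has no offsets, the size grows only polynomially.
3. Some 1-Lipschitz functions on the ball require depth exponential in the dimension in both architectures, at every width. Bounded reconstruction is therefore a much stronger regularizer than a Lipschitz bound.

Several ideas come from elsewhere. Our basic identity is an equality form of the quadratic constraint used in Lipschitz certification [12]. Our iteration is related to operator splitting for equilibrium networks [13], [14]. The form of the characterization follows the quantum adversary bound [15], and the device of reusing one auxiliary vector that is never prepared is due to Belovs and Yolcu [16]. Turning a vector by many small projections is the classical Zeno construction [17]. The two-sided rectifier appears in [18].

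Section II fixes the models. Section III states the characterization, Section IV compares the two regularizers, and Section V treats memorization. Section VI contains the proofs, and Section VII concludes.

## II. Notation and Preliminaries

Vector norms are Euclidean and matrix norms are spectral. The closed unit ball of $\mathbb R^d$ is $\mathbb B$. Accuracies satisfy $0<\varepsilon\le1$, and $O(\cdot)$ hides absolute constants. Two maps are *within $\varepsilon$* on a set if their values differ by at most $\varepsilon$ at each of its points.

Let $\phi$ be the coordinatewise ReLU, and write $z_+=\phi(z)$, $z_-=\phi(-z)$ and $\psi(z)=(z_+,z_-)$. For a map $g$ and two inputs $x,y$, write $\Delta g=g(x)-g(y)$. For a vector-valued map $z$, put
$$\Gamma_z(x,y)=\langle z_+(x),z_-(y)\rangle+\langle z_-(x),z_+(y)\rangle\ge0 .$$
Since $\langle\Delta z_+,\Delta z_-\rangle=-\Gamma_z$,
$$\|\Delta z\|^2=\|\Delta z_+\|^2+\|\Delta z_-\|^2+2\Gamma_z. \tag{1}$$

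A *network* of depth $L\ge1$ computes
$$h_0=x,\qquad u_l=W_lh_{l-1}+b_l,\qquad h_l=\phi(u_l),\qquad F=Vh_L+b\in\mathbb R^p .$$
Unless stated otherwise, $\|V\|\le1$. Widths and offsets are arbitrary. Taking $V=I$ shows that our statements cover the representation $h_L$ itself.

### A. Unsupervised Pretraining

Layerwise pretraining with a tied linear decoder minimizes the residuals
$$e_l=h_{l-1}-W_l^\top h_l-b_l' .$$

*Definition 1 (Stack):* A network is a *stack on $X$* if $\|W_l\|\le\sqrt2$ for every $l$, and offsets $b_l'$ exist for which every $e_l$ vanishes on $X$.

The value $\sqrt2$ is the norm of any layer that reconstructs its whole input space. Indeed, scaling the input to infinity removes the offsets and gives $W^\top\phi(Wh)=h$. Subtracting the same identity at $-h$ gives $W^\top W=2I$. When only $X$ is reconstructed, the norm bound is an assumption.

### B. Spectral Normalization

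*Definition 2 (Normalized network):* A network is *normalized* if $\|W_l\|\le1$ for every $l$.

By homogeneity, a ReLU network whose spectral norms, including that of the readout, have product at most $A$ computes $A$ times the output of a normalized network.

## III. Reconstruction Imposes a Convex Constraint

Neither architecture can expand distances. The following definition records how the lost distance is accounted for.

*Definition 3 (Certificate):* A *certificate* for $F:X\to\mathbb R^p$ is a pair of maps $z,G$ from $X$ into finite-dimensional Euclidean spaces such that
$$\|\Delta x\|^2=\|\Delta F\|^2+\|\Delta G\|^2+2\Gamma_z\qquad\text{for all }x,y\in X. \tag{2}$$
Its *size* is $\sup_{x\in X}\|z(x)\|^2$. Let $\kappa(F)$ be the infimum of these sizes, with $\inf\emptyset=\infty$.

The maps $z$ and $G$ are arbitrary, so no network or layer structure appears in this definition.

The functional $\kappa$ is convex. Given certificates for $F_1$ and $F_2$, concatenate them with weights $\sqrt\theta$ and $\sqrt{1-\theta}$, and append $\sqrt{\theta(1-\theta)}(F_1-F_2)$ to $G$. The result certifies $\theta F_1+(1-\theta)F_2$, and its size is at most the corresponding average of the two sizes.

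***Theorem 1:*** Let $X\subset\mathbb B$ be finite and let $F:X\to\mathbb R^p$.

1. If a stack on $X$ of depth $k$ computes $F$, then $\kappa(F)\le72k$.
2. If a normalized network of depth $L$ computes $F$, then $\kappa(F)\le72\sqrt L$.
3. If $\kappa(F)<K$, then for every $k\ge1$ a stack on $\mathbb B$ of depth $k$ is within $\sqrt{K/k}$ of $F$ on $X$. Also, a normalized network of depth $k^2$ is within $4\sqrt{K/k}$ of $F$ on $X$.

The constants do not depend on the dimensions or on $|X|$.

For a realizable prediction vector $\hat Y$, the penalty of [1] is the least $\|v\|^2$ with $\Phi^\top v=\hat Y$. Consider all predictions to which some stack of depth $k$ assigns penalty at most one. Theorem 1 places them inside the convex set $\{\kappa\le72k\}$. Up to additive constants, they come within $\varepsilon$ of every point of $\{\kappa<\varepsilon^2k\}$.

Small residuals do not change this picture.

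***Proposition 1:*** Suppose a network of depth $k$ has $\|W_l\|\le\sqrt2$ and $\|e_l\|\le\tau_l$ on a finite set $X\subset\mathbb B$, where $\tau_l>0$ and $\Lambda=\sum_l\tau_l\le1$. Then on $X$ it is within $\varepsilon+2\sqrt\Lambda$ of a stack of depth $O(k/\varepsilon^2)$.

## IV. Reconstruction Acts as Spectral Normalization at Squared Depth

Since one functional governs both architectures, each can simulate the other.

***Theorem 2:*** The following approximations hold on all of $\mathbb B$.

1. Every normalized network of depth $L$ is within $\varepsilon$ of a stack on $\mathbb B$ of depth $O(\sqrt L/\varepsilon^2)$.
2. Every stack on $\mathbb B$ of depth $k$ is within $\varepsilon$ of a normalized network of depth $O(k^2/\varepsilon^4)$.
3. If the network in part 1 has no offsets and has $S$ hidden units in total, the stack can have depth $k=\lceil2\sqrt L/\varepsilon^2\rceil$ and width at most $(k+1)(d+p+2S)$.

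Part 3 is also a parallelization result. At fixed accuracy, such a network can be evaluated in $O(\sqrt L)$ rounds of matrix multiplication and rectification, using precomputed matrices of polynomial size.

## V. Reconstruction Resists Memorization at Every Width

Until the sample size is exponential in $d$, random points of the cube are far apart. A Lipschitz function can then fit arbitrary labels on them with constant margin. Maps with small $\kappa$ are much more restricted.

***Theorem 3:*** Let $x_1,\dots,x_n$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $1\le D\le d$ be an integer, put $r=\sum_{j\le D}\binom dj$, and assume $n\ge r^4$. With probability at least $1-8n^{-1/8}$, every map $F$ on the sample admits a polynomial map $P$ of degree at most $D$ with
$$\frac1n\sum_{i=1}^n\|F(x_i)-P(x_i)\|^2\le\frac{1+\ln(1+D\kappa(F))}{D}+\frac{8(1+\kappa(F))}{n^{1/16}}. \tag{3}$$

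By Theorem 1, this applies simultaneously to all stacks on the sample and all normalized networks, including those chosen after seeing the labels. The bound does not involve the width, and its first term grows only logarithmically with depth.

***Theorem 4:***

1. Every 1-Lipschitz map $\mathbb B\to\mathbb R^p$ is within $\varepsilon$ of a stack on $\mathbb B$ of depth $k=O(\varepsilon^{-2}(9/\varepsilon)^{d/2})$, and of a normalized network of depth $k^2$.
2. There is an absolute constant $c>0$ with the following property. For every $A\ge1$ and all $d\ge d_0(A)$, there is a 1-Lipschitz function $f:\mathbb B\to\mathbb R$ such that any stack on $\mathbb B$ or normalized network within $1/16$ of $f$ has depth at least $e^{cd/A^2}$. This holds at every width, and with the readout bound relaxed to $\|V\|\le A$.

The function $f$ is itself a ReLU network with one hidden layer and unconstrained weights. The exponential depth is therefore caused by the regularizer. The two parts together show that the exponents in Theorem 2 are optimal.

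***Corollary 1:*** For every $\delta\in(0,1/2)$ there is an $\varepsilon>0$ for which part 1 of Theorem 2 fails with depth $CL^{1/2-\delta}$, whatever the dimension-independent constant $C$. The same is true of part 2 with depth $Ck^{2-\delta}$.

*Remark 1:* Theorem 1 (with $120$ in place of $72$ in part 1), parts 1 and 2 of Theorem 2, and Theorem 4 remain true when stacks are replaced by the MaxMin networks of [11] with $\|W_l\|\le1$. In particular, these networks are universal for Euclidean 1-Lipschitz maps on $\mathbb B$.

## VI. Proofs

### A. Two Lemmas

Offsets can make preactivations arbitrarily large. The first lemma shows that only their variation matters.

***Lemma 1:*** Let $X$ be finite, $x_0\in X$, $u:X\to\mathbb R^m$ and $\alpha,\beta,\gamma>0$. Suppose that for all $x\in X$,
$$\|u_+(x)-u_+(x_0)\|\le\alpha,\qquad\|u_-(x)-u_-(x_0)\|\le\beta,\qquad\Gamma_u(x,x_0)\le\gamma .$$
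Then some finite-dimensional map $z$ satisfies $\Gamma_z=\Gamma_u$ and $\|z(x)\|^2\le12(\alpha\beta+\gamma)$ on $X$.

*Proof:* Both $\Gamma$ and squared norms add under concatenation, so we may treat groups of coordinates separately.

We use the following balancing step. Let $a,b$ be nonnegative maps with $\langle a(x),b(x)\rangle=0$ and norms at most $M_a,M_b$. Put $z=ta-b/t$ with $t^2=M_b/M_a$. Since $a(x)$ and $b(x)$ have disjoint supports,
$$\Gamma_z(x,y)=\langle a(x),b(y)\rangle+\langle a(y),b(x)\rangle,\qquad\|z\|^2\le2M_aM_b. \tag{4}$$

Consider the coordinates with $u_j(x_0)\le0$, and put $a=u_+$, $b=u_-$ and $s=b(x_0)$ on them. Then
$$\|a(x)\|\le\alpha,\qquad\|b(x)-s\|\le\beta,\qquad\langle a(x),s\rangle\le\gamma .$$
By (4), the coordinates with $s_j=0$ cost at most $2\alpha\beta$.

For those with $s_j>0$, take independent Poisson variables $N_j$ with means $\lambda_j=s_j^2/\beta^2$. Put $q_j(y)=b_j(y)/s_j$ and, with $0^0=1$,
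$$\mathsf A(x)=\sum_j\frac{a_j(x)s_j}{\lambda_j}N_j,\qquad\mathsf B(y)=\prod_jq_j(y)^{N_j}e^{-\lambda_j(q_j(y)-1)} .$$
A Poisson variable satisfies $\mathbb Eq^N=e^{\lambda(q-1)}$ and $\mathbb ENq^N=\lambda qe^{\lambda(q-1)}$. Therefore
$$\mathbb E\,\mathsf A(x)\mathsf B(y)=\sum_ja_j(x)b_j(y),$$
$$\mathbb E\,\mathsf A(x)^2=\Big(\sum_ja_j(x)s_j\Big)^2+\beta^2\sum_ja_j(x)^2\le(\gamma+\alpha\beta)^2,$$
$$\mathbb E\,\mathsf B(y)^2=\exp\Big(\sum_j\lambda_j(q_j(y)-1)^2\Big)\le e .$$

The random vector $(\mathsf A(x),\mathsf B(x))_{x\in X}$ is nonnegative. The cone of finite sums of matrices $ww^\top$ with $w\ge0$ is closed, because its trace-one section is the convex hull of a compact set. The second-moment matrix of our vector thus lies in this cone. Hence finite-dimensional nonnegative maps $\tilde a,\tilde b$ have the same inner products as $\mathsf A,\mathsf B$. In particular, $\langle\tilde a(x),\tilde b(x)\rangle=0$. By (4), they cost at most $2\sqrt e(\alpha\beta+\gamma)$.

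The coordinates with $u_j(x_0)\le0$ therefore cost at most $6(\alpha\beta+\gamma)$ in total. For the others, apply the same argument to $-u$, exchanging $\alpha$ and $\beta$. ∎

The second lemma turns any certificate into a network.

***Lemma 2:*** Let $X$ lie in a bounded set $\Omega\subset\mathbb R^d$. Suppose $F:X\to\mathbb R^p$ has a certificate with $z:X\to\mathbb R^m$ and size at most $K$. For every $k\ge1$, some stack on $\Omega$ of depth $k$ and width at most $(k+1)(d+p+2m)$ is within $\sqrt{K/k}$ of $F$ on $X$. Some normalized network of depth $k^2$ is within $4\sqrt{K/k}$ of $F$ on $X$.

*Proof:* *Step 1: An iteration.* By (1) and (2), the correspondence
$$\big(x,\psi(z(x))\big)\longmapsto\big(F(x),G(x),z(x)\big),\qquad x\in X,$$
preserves distances. It therefore extends to an affine isometry on the affine hull of its domain. Precompose with the orthogonal projection onto that hull, and discard $G$. This gives a 1-Lipschitz affine map $J:\mathbb R^{d+2m}\to\mathbb R^{p+m}$ with
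$$J\big(x,\psi(z(x))\big)=\big(F(x),z(x)\big)\qquad\text{on }X .$$

For any input $x$, define
$$z_0=0,\qquad(f_t,z_t)=J\big(x,\psi(z_{t-1})\big),\qquad t=1,\dots,k .$$
The map $\psi$ is 1-Lipschitz by (1). So, for $x\in X$,
$$\|f_t-F(x)\|^2+\|z_t-z(x)\|^2\le\|z_{t-1}-z(x)\|^2 .$$
Summing gives $\sum_t\|f_t-F(x)\|^2\le K$ and $\|z_t-z(x)\|\le\sqrt K$. Hence
$$\Big\|\frac1k\sum_{t=1}^kf_t-F(x)\Big\|\le\sqrt{K/k},\qquad\|z_t\|\le2\sqrt K. \tag{5}$$

*Step 2: The stack.* Let $J_0$ be the linear part of $J$. Appending the output $(I-J_0^\top J_0)^{1/2}w$ to $J(w)$ makes it an affine isometry. Denote this extra output at step $t$ by $g_t\in\mathbb R^{d+2m}$. Set $s_0=x$ and
$$s_t=k^{-1/2}\Big(\psi(z_t),\ \underbrace{x,\dots,x}_{k-t},\ f_1,g_1,\dots,f_t,g_t\Big).$$
Each step consumes one copy of $x$, and the initial map $x\mapsto k^{-1/2}(0,x,\dots,x)$ with $k$ copies is an isometry. Thus every step has the form
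$$s_t=\big(\psi(U_1s_{t-1}+c_1),\ U_2s_{t-1}+c_2\big),\qquad U_1^\top U_1+U_2^\top U_2=I, \tag{6}$$
with coefficients depending on $t$.

Let $h_t$ be $s_t$ with a constant vector added to the second block, large enough to make that block nonnegative on $\Omega$. Let $W_t$ have the block rows $U_1,-U_1,U_2$. Then $h_t=\phi(W_th_{t-1}+b_t)$ on $\Omega$ for a suitable $b_t$, and $W_t^\top W_t\preceq2I$. Since $z_+-z_-=z$,
$$W_t^\top h_t=(U_1^\top U_1+U_2^\top U_2)s_{t-1}+\text{const}=h_{t-1}+\text{const}.$$
So this network is a stack on $\Omega$, and it has the stated width. The readout adds the $k$ blocks holding $f_t/\sqrt k$, divides by $\sqrt k$, and removes the constants. It has norm one and returns the average in (5).

*Step 3: The normalized network.* For $i=1,\dots,k$, let $H_i\subset\mathbb R^2$ be the half-plane of polar angles in $[-i\pi/(2k),\ \pi-i\pi/(2k)]$. Project a point $(\zeta,0)$ successively onto $H_1,\dots,H_k$. If $\zeta\ge0$, it does not move. If $\zeta<0$, each projection turns it by $\pi/(2k)$ and multiplies its length by $\cos(\pi/(2k))$. The result is
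$$(\zeta_+,\theta\zeta_-),\qquad\theta=\cos^k\frac{\pi}{2k}\ge1-\frac{\pi^2}{8k}.$$

A half-plane projection applies the ReLU to the normal coordinate and keeps the tangential one. Offsets let any bounded coordinate pass through a ReLU unchanged, and rotations can be absorbed into adjacent weights. Hence $k$ normalized layers implement (6) with $\psi$ replaced by $z\mapsto(z_+,\theta z_-)$.

The modified step is 1-Lipschitz. By (5), on the exact state $s_{t-1}$ it differs from (6) by at most $2(1-\theta)\sqrt{K/k}$. The $k$ steps therefore add an error of at most $(\pi^2/4)\sqrt{K/k}$. Since $1+\pi^2/4<4$, the claim follows. ∎

### B. Proof of Theorem 1

*Part 1.* Reconstruction gives
$$\|\Delta h_{l-1}\|^2=\langle W_l^\top\Delta h_l,\Delta h_{l-1}\rangle=\langle\Delta(u_l)_+,\Delta u_l\rangle=\|\Delta h_l\|^2+\Gamma_{u_l}. \tag{7}$$
In particular, a stack is 1-Lipschitz on any set that it reconstructs. Summing (7) shows that
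$$u=(u_1,\dots,u_k)/\sqrt2,\qquad G=(I-V^\top V)^{1/2}h_k$$
form a certificate. Since $\|\Delta x\|\le2$, we have $\|\Delta h_l\|\le2$, $\|\Delta u\|\le2\sqrt k$ and $\Gamma_u\le2$. Lemma 1 with $\alpha=\beta=2\sqrt k$ and $\gamma=2$ gives $\kappa(F)\le12(4k+2)\le72k$.

*Part 2.* Put $g_l=(I-W_l^\top W_l)^{1/2}h_{l-1}$. By (1),
$$\|\Delta h_{l-1}\|^2=\|\Delta h_l\|^2+\|\Delta g_l\|^2+\|\Delta(u_l)_-\|^2+2\Gamma_{u_l}.$$
Summing gives a certificate with
$$u=(u_1,\dots,u_L),\qquad G=\big(g_1,\dots,g_L,\ u_-,\ (I-V^\top V)^{1/2}h_L\big).$$
The square root arises because $u_-$ is now part of $G$. Identity (2) bounds its variation over all layers together:
$$\|\Delta u_-\|\le\|\Delta x\|,\qquad\|\Delta u_+\|\le\sqrt L\,\|\Delta x\|,\qquad\Gamma_u\le2. \tag{8}$$
Lemma 1 with $\alpha=2\sqrt L$ and $\beta=\gamma=2$ gives $\kappa(F)\le72\sqrt L$.

*Part 3.* Apply Lemma 2 with $\Omega=\mathbb B$. ∎

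### C. Proof of Proposition 1

With residuals, the right side of (7) gains the term $\langle\Delta e_l,\Delta h_{l-1}\rangle$. Thus $\|\Delta h_l\|\le\|\Delta h_{l-1}\|+\tau_l$, and so $\|\Delta h_l\|\le3$.

Fix $x_0\in X$ and put
$$\xi_l^\pm=\tfrac12\Big(\sqrt{\tau_l}\,\big(h_{l-1}-h_{l-1}(x_0)\big)\pm e_l/\sqrt{\tau_l}\Big).$$
The extra term equals $\|\Delta\xi_l^+\|^2-\|\Delta\xi_l^-\|^2$, and the concatenations satisfy $\|\xi^\pm\|\le2\sqrt\Lambda$. With $u=(u_1,\dots,u_k)/\sqrt2$, summation gives
$$\|\Delta x\|^2+\|\Delta\xi^-\|^2=\|\Delta h_k\|^2+\|\Delta\xi^+\|^2+2\Gamma_u .$$
This yields a certificate for the output as a function of the enlarged input $(x,\xi^-(x))$. Lemma 1 with $\alpha=\beta=3\sqrt k$ and $\gamma=10$ makes its size $O(k)$.

Lemma 2 now gives a stack on the ball of radius $3$ with depth $O(k/\varepsilon^2)$ and error at most $\varepsilon$. This stack is 1-Lipschitz there, so replacing $\xi^-$ by zero adds an error of at most $2\sqrt\Lambda$. Deleting the unused input columns preserves reconstruction and the norm bound. ∎

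### D. Proof of Theorem 2

For parts 1 and 2, let $X\subset\mathbb B$ be a finite $\varepsilon/4$-net. Theorem 1 bounds $\kappa$ on $X$ and gives an approximant of the stated depth with error at most $\varepsilon/2$ on $X$. Both maps are 1-Lipschitz on $\mathbb B$, so the error on $\mathbb B$ is at most $\varepsilon$.

For part 3, take $y=0$ in (8). Then $\|u_+\|\le\sqrt L$ and $\|u_-\|\le1$ on $\mathbb B$. The map $z=L^{-1/4}u_+-L^{1/4}u_-$ has $S$ coordinates and satisfies $\Gamma_z=\Gamma_u$ and $\|z\|^2\le2\sqrt L$. Apply Lemma 2 with $X=\Omega=\mathbb B$. ∎

### E. Proof of Theorem 3

We construct a quadratic form that dominates the distance to low-degree polynomials and that a certificate can increase only slightly.

Let $\mu$ be the uniform measure on the cube. Write $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. Let $\chi(x)\in\mathbb R^r$ list the characters $\chi_I(x)=\prod_{j\in I}\operatorname{sign}(x^{(j)})$ with $|I|\le D$, where $x^{(j)}$ is the $j$th coordinate. They are orthonormal under $\mu$, and $\|\chi(x)\|^2=r$.

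*Step 1: The sampling event.* The function $t\mapsto(t_+)^2$ is $2\sqrt r$-Lipschitz on $[-\sqrt r,\sqrt r]$. The Rademacher average of the linear class $\{\langle w,\chi\rangle:\|w\|\le1\}$ is at most $\sqrt{r/n}$. Symmetrization and contraction [19] each cost a factor of two, so
$$\mathbb E\sup_{\|w\|\le1}\Big|\|\langle w,\chi\rangle_+\|_n^2-\|\langle w,\chi\rangle_+\|_\mu^2\Big|\le\frac{8r}{\sqrt n}\le8n^{-1/4}.$$
Put $\eta=n^{-1/16}$. By Markov's inequality, the supremum is at most $\eta^2$ with probability at least $1-8n^{-1/8}$. Assume this from now on.

*Step 2: Approximate positivity.* For $a,b\in\mathbb R^n$ and $\rho\in(0,1]$, define
$$m(a)=\frac1n\sum_ia_i\chi(x_i),\qquad Q(a,b)=\sum_{|I|\le D}\rho^{|I|}m_I(a)m_I(b).$$
We claim that
$$Q(a,b)\ge-(\rho^D+3\eta)\|a\|_n\|b\|_n\qquad\text{whenever }a,b\ge0. \tag{9}$$

Consider the compact convex sets
$$\{m(a):a\ge0,\ \|a\|_n\le1\},\qquad\{\mathbb E_\mu[a'\chi]:a'\ge0,\ \|a'\|_\mu\le1\}.$$
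Their support functions are $\|\langle w,\chi\rangle_+\|_n$ and $\|\langle w,\chi\rangle_+\|_\mu$. These differ by at most $\eta$ for unit $w$. So every point of the first set is within $\eta$ of the second, which lies in the unit ball.

Now let $a',b'\ge0$ be functions on the cube of norm at most one. The kernel
$$\sum_{I\subseteq\{1,\dots,d\}}\rho^{|I|}\chi_I(x)\chi_I(y)=\prod_j\big(1+\rho\,d\,x^{(j)}y^{(j)}\big)$$
is nonnegative. Hence $\sum_I\rho^{|I|}\,\mathbb E_\mu[a'\chi_I]\,\mathbb E_\mu[b'\chi_I]\ge0$. By Parseval's identity and the Cauchy–Schwarz inequality, removing the terms with $|I|>D$ loses at most $\rho^D$. Moving both coefficient vectors by at most $\eta$ loses at most $2\eta+\eta^2\le3\eta$. This proves (9).

*Step 3: The quadratic form.* Put
$$\Psi(a,b)=(1+2\eta^2)\langle a,b\rangle_n-Q(a,b).$$
Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the evaluations of polynomials of degree at most $D$. Step 1, applied to $w$ and $-w$, gives $\|\langle w,\chi\rangle\|_n^2\le1+2\eta^2$ for unit $w$. Hence $\|m(a)\|^2\le(1+2\eta^2)\|\Pi a\|_n^2$, and
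$$\|a-\Pi a\|_n^2\le\Psi(a,a)\le3\|a\|_n^2. \tag{10}$$

Let a bar denote subtraction of the empirical mean. Since $Q(\mathbf1,\mathbf1)\ge1$, we have $\Psi(\mathbf1,\mathbf1)\le2\eta^2$. The Cauchy–Schwarz inequality for $\Psi$ then gives
$$|\Psi(\bar a,\bar b)-\Psi(a,b)|\le2\sqrt6\,\eta\|a\|_n\|b\|_n\le5\eta\|a\|_n\|b\|_n. \tag{11}$$

For a vector-valued map $g$, let $\Psi(g)$ be the sum of the quadratic form over its coordinates. This depends only on the Gram matrix of $g(x_1),\dots,g(x_n)$. The term $I=\{j\}$ shows that $Q(x^{(j)},x^{(j)})\ge\rho/d$. With (11), this gives
$$\Psi(\bar x)\le1-\rho+7\eta. \tag{12}$$

*Step 4: Applying the certificate.* Take a certificate of size $K$. By (1) and (2), the maps $(x,z_+,z_-)$ and $(F,G,z)$ have the same pairwise distances, and hence the same centered Gram matrix. Apply $\Psi$ and expand $z=z_+-z_-$:
$$\Psi(\bar F)+\Psi(\bar G)=\Psi(\bar x)+2\sum_j\Psi\big(\overline{z_{j,+}},\overline{z_{j,-}}\big).$$
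The vectors $z_{j,+}$ and $z_{j,-}$ are nonnegative with disjoint supports, and $2\sum_j\|z_{j,+}\|_n\|z_{j,-}\|_n\le K$. Since $\Pi$ fixes constants, (9)–(12) give
$$\|F-\Pi F\|_n^2\le1-\rho+K\rho^D+(7+8K)\eta .$$
Choose $\rho=(1+DK)^{-1/D}$. Then $1-\rho\le\ln(1+DK)/D$ and $K\rho^D\le1/D$. Taking the infimum over certificates proves (3). ∎

### F. Proof of Theorem 4

*Part 1.* Take an $\varepsilon/4$-net $X\subset\mathbb B$ with $n\le(9/\varepsilon)^d$ points. For a 1-Lipschitz map $F$, the deficit $\omega(x,y)=\|\Delta x\|^2-\|\Delta F\|^2$ lies in $[0,4]$. Give $z$ one coordinate for each $w\in X$:
$$z_w(w)=n^{1/4},\qquad z_w(x)=-\frac{\omega(w,x)}{4n^{1/4}}\quad(x\ne w).$$
Then $2\Gamma_z=\omega$ and $\|z\|^2\le2\sqrt n$. So $\kappa(F)\le2\sqrt n$ on $X$, with $G=0$. Apply part 3 of Theorem 1 with error $\varepsilon/2$, and pass from $X$ to $\mathbb B$ as in Section VI-D.

*Part 2.* Let $n=\lfloor e^{d/20}\rfloor$ and $D=\lfloor c_1d\rfloor$, where $c_1\in(0,1)$ satisfies $c_1\ln(e/c_1)<1/80$. Since $r\le(ed/D)^D$, we have $r^4\le n$ for large $d$.

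By Hoeffding's inequality, the probability that some pair of sample points has inner product above $1/2$ is at most $n^2e^{-d/8}$, which tends to zero. Fix a sample that has no such pair and satisfies Theorem 3.

Uniform random signs $y\in\{\pm1\}^n$ have $\mathbb E\|\Pi y\|_n^2\le r/n$. Fix signs with $\|\Pi y\|_n^2\le r/n$, and put
$$f(x)=\sum_iy_i\,\phi\big(\langle x_i,x\rangle-\tfrac78\big).$$
Since $\|x_i+x_j\|\le\sqrt3<7/4$ for $i\ne j$, at most one unit is active at any point of $\mathbb B$. Thus $f$ is 1-Lipschitz on $\mathbb B$, and $f(x_i)=y_i/8$.

If $g$ is within $1/16$ of $f$, then for large $d$,
$$\|g-\Pi g\|_n\ge\tfrac18\sqrt{1-r/n}-\tfrac1{16}\ge\tfrac1{20}.$$
Suppose $g$ is computed by either architecture with depth $k$ and $\|V\|\le A$. Theorem 1 gives $\kappa(g/A)\le72k$ on the sample. By (3),
$$\frac1{400A^2}\le\frac{1+\ln(1+72kD)}{D}+\frac{8(1+72k)}{n^{1/16}} .$$
One of the two terms is at least $1/(800A^2)$. Therefore
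$$1+72kD\ge e^{D/(800A^2)-1}\qquad\text{or}\qquad1+72k\ge\frac{n^{1/16}}{6400A^2}.$$
In either case $k\ge e^{cd/A^2}$ for an absolute $c>0$ and all $d\ge d_0(A)$. ∎

### G. Proof of Corollary 1

Suppose one of the improved bounds held at every accuracy, with a constant depending on the accuracy. Compose it with the opposite direction of Theorem 2. Then, for a fixed $\theta\in(0,1)$ and every $\varepsilon$, each stack on $\mathbb B$ of depth $k$ would be within $\varepsilon$ of one of depth at most $C(\varepsilon)k^\theta$.

By part 1 of Theorem 4, the function $f$ of part 2 is within $1/32$ of a stack of depth at most $e^{C_0d}$, with $C_0$ absolute. Choose $j$ with $C_0\theta^j<c$. Apply the reduction $j$ times, each with accuracy $1/(32j)$. The resulting stack is within $1/16$ of $f$ and has depth at most $C'e^{C_0\theta^jd}$, where $C'$ does not depend on $d$. For large $d$, this contradicts part 2 of Theorem 4 with $A=1$. ∎

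### H. Proof of Remark 1

MaxMin sorts coordinates in pairs. After a rotation, it keeps one coordinate of each pair and takes the absolute value of the other. Let $u_l$ collect the latter coordinates in layer $l$. Then
$$\|\Delta u_l\|^2=\|\Delta|u_l|\|^2+4\Gamma_{u_l}.$$
Telescoping as in Section VI-B gives a certificate with $u=\sqrt2(u_1,\dots,u_k)$. Lemma 1 with $\alpha=\beta=2\sqrt{2k}$ and $\gamma=2$ gives $\kappa\le120k$.

Conversely, MaxMin maps $(\zeta,0)$ to $(\zeta_+,-\zeta_-)$ and fixes $(\zeta,\zeta)/\sqrt2$. One MaxMin layer therefore implements (6), up to linear maps of norm one that are absorbed into adjacent weights. The remaining statements use only these two facts and the Lipschitz bound. ∎

## VII. Conclusion

At unrestricted width, one convex functional governs the depth of bounded lossless auto-encoders and of spectrally normalized ReLU networks. The two regularizers are equivalent up to approximation and a squaring of depth, and that exponent is optimal. Both eventually approximate every 1-Lipschitz map on the ball, but in the worst case only at depth exponential in the dimension.

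These results describe what the constraints permit. They do not identify the solution selected by gradient descent, and we do not claim that the powers of $\varepsilon$ are optimal.
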